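# RANDOM WORKING SETS AND THE ORACLE COMPLEXITY OF BOUND CONSTRAINED QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We study how many subspace minimizations are needed to minimize a strictly convex quadratic in $n$ variables subject to bounds. The Hessian is accessible only through gradients and exact subspace minimizations, with linear terms chosen by the algorithm, and all other computation is free. We prove that every deterministic algorithm needs order $n$ of these operations, however many constraints it changes at a time. This is already true for condition number $O(n^6)$, and for the goal of attaining a fixed fraction of the possible decrease. Randomization removes this barrier. We give an algorithm which solves any normalized problem with condition number at most $\kappa$ to accuracy $\varepsilon$ with an expected number $O(n^{2/3}\log^2 n\,\log(n\kappa/\varepsilon))$ of minimizations on working sets. The working sets are computed from randomly perturbed auxiliary problems, and no nondegeneracy assumption is needed.

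*Key words:* Bound constrained problems, quadratic programming, active set methods, oracle complexity, randomized algorithms.

## 1. Introduction

An active set method that changes one constraint at a time needs at least as many iterations as there are constraints to be identified. Calamai and Moré (1987) proposed to avoid this limitation by letting the gradient projection method choose a working set, and then minimizing over the corresponding subspace. They proved finite termination for quadratic programs. The same two operations are the basis of the algorithm of Moré and Toraldo (1991), and of the block exchange methods of Júdice and Pires (1994) and Hintermüller, Ito and Kunisch (2002). We ask whether *any* method built from these operations can guarantee substantially fewer than $n$ of them.

We consider the problem

$$\min\{f(x): x\in\Omega\},\qquad f(x)=\tfrac12(x,Hx)+(c,x),\qquad \Omega=\{x\in R^n: l\le x\le u\}, \tag{1.1}$$

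with solution $x^*$ and optimal value $f^*$. The class $\mathcal Q(n,\kappa)$ consists of the problems in which $H$ is symmetric and

$$\kappa^{-1}I\preceq H\preceq I,\qquad \|c\|\le 1,\qquad l\le 0\le u,\qquad l_i<u_i . \tag{1.2}$$

Infinite bounds are allowed. An algorithm knows $n,\kappa,c,l,u$, and learns about $H$ through *calls*. In a call it specifies a vector $b$ and an affine subspace $x_0+L$, and receives

$$v=\operatorname{argmin}\{\tfrac12(x,Hx)-(b,x): x\in x_0+L\}\quad\text{and}\quad Hv. \tag{1.3}$$

A call is *on the working set* $W\subset\{1,\dots,n\}$ if the subspace is obtained by fixing the variables in $W$ at specified values. Such a call amounts to one solve with the reduced Hessian, together with products with $H$. A gradient evaluation, an exact line search, and an exact minimization on the affine hull of a face are each a single call. We count calls only. Arithmetic is exact, and computations that do not involve $H$ are free.

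Since $n$ gradients determine $H$, the issue is whether $o(n)$ calls suffice. The accelerated gradient projection method of Nesterov (2013) needs $O(\sqrt\kappa\,\log(\kappa/\varepsilon))$ calls for accuracy $\varepsilon$, but this is no help once $\kappa\ge n^2$. With matrix-vector products alone, order $n$ operations are necessary for ill-conditioned unconstrained problems. This was shown by Nemirovsky (1992) for deterministic algorithms and by Braverman, Hazan, Simchowitz and Woodworth (2020) for randomized ones; see also Dereziński, Epperly and Meyer (2026). These lower bounds do not apply to (1.3), which solves an unconstrained problem in one call. Exponential examples such as those of Fathi (1979) concern particular pivoting rules.

Interior point methods need only order $\sqrt n$ iterations, up to a logarithmic factor (Monteiro and Adler (1989)), and Vladu (2025) has reduced the exponent to $1/3$ for M-matrices. Their iterations, however, solve systems with $H$ plus a positive diagonal matrix. The model (1.3) permits only diagonal terms equal to $0$ or $\infty$.

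We prove two results. The first is that every deterministic algorithm needs at least $\lfloor (n-4)/6\rfloor$ calls on $\mathcal Q(n,100n^6)$, even if arbitrary subspaces are allowed and only a fixed fraction of the possible decrease is required. Thus, in the worst case, no deterministic method based on (1.3) can match interior point methods, or save more than a constant factor over recovering the whole Hessian.

The second and main result is that a randomized algorithm finds a feasible $x$ with $f(x)\le f^*+\varepsilon$, for every problem in $\mathcal Q(n,\kappa)$, with an expected number

$$O\big(n^{2/3}\log^2 n\,\log(n\kappa/\varepsilon)\big) \tag{1.4}$$

of calls on working sets. It uses only $O(\log n\,\log(n\kappa/\varepsilon))$ different working sets. When $\kappa$ and $1/\varepsilon$ are polynomial in $n$, the bound is $O(n^{2/3}\log^3n)$. To our knowledge this is the first bound in this model that is sublinear in $n$ and logarithmic in $\kappa$.

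The algorithm keeps its main iterates in the interior of $\Omega$ and uses working sets as preconditioners. Basis preconditioners of this kind have been developed by Oliveira and Sorensen (2005) and Schork and Gondzio (2020), who select the basis from an explicitly given matrix. Mutný, Dereziński and Krause (2020) showed that a principal submatrix sampled in proportion to its determinant acts, on average, like a regularized inverse. Neither approach shows how to find a good working set with $o(n)$ calls. Our main observation is that the sign pattern of the solution of a randomly perturbed complementarity problem gives a working set which is well conditioned outside a subspace of small dimension. Moreover, this problem can be solved cheaply with the previous working set.

Section 2 contains the lower bound. In Section 3 we define a measure of the quality of a working set. Section 4 develops a projection method whose cost is governed by this measure, and Section 5 shows how to generate good working sets. In Section 6 we prove (1.4) and deduce a bound for exact termination.

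Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $e$ is the vector of ones. Absolute values, reciprocals and inequalities of vectors are componentwise.

## 2. Deterministic algorithms

The lower bound uses the resisting oracle technique and the chain of differences familiar from the theory of gradient methods. The new feature is a slack direction in each link of the chain. A minimization on a small subspace misses the next link. A minimization on a large subspace uses the slack direction to cut the chain, which no good feasible point can afford to do.

**Theorem 2.1.** *Let $n\ge10$ and $m=\lfloor (n-4)/6\rfloor$. For every deterministic algorithm that makes fewer than $m$ calls and returns a feasible point $\hat x$, there is a problem in $\mathcal Q(n,100n^6)$ with $\Omega=\{x\ge0\}$ such that*

$$f(0)-f(\hat x)\le \tfrac17\,(f(0)-f^*)\qquad\text{and}\qquad f(\hat x)-f^*\ge 10n .$$

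**Proof.** Fix a unit vector $t_0\perp e$ and set $c=-t_0$. We shall choose further vectors so that $e/\sqrt n,\,t_0,\,s_1,t_1,\dots,s_m,t_m$ are orthonormal. For $x\in R^n$ write

$$\eta=(e,x)/\sqrt n,\qquad \sigma_j=(s_j,x),\qquad \tau_j=(t_j,x),\qquad r_j=n^{-2}\sigma_j+\tau_j-\tau_{j-1}.$$

Define the symmetric matrix $H_k$ by $(x,H_kx)=q_k(x)/10$, where

$$q_k(x)=n^{-3}\eta^2+n^{-2}\sum_{j=0}^k\tau_j^2+\sum_{j=1}^k r_j^2+\|x^\perp\|^2$$

and $x^\perp$ is the component of $x$ orthogonal to $e,t_0,s_1,t_1,\dots,s_k,t_k$. Clearly $q_k(x)\le10\|x\|^2$. Moreover, $\|\tau\|\le n\sqrt{q_k}$ and $\|\sigma\|\le n^2(\|r\|+2\|\tau\|)\le3n^3\sqrt{q_k}$, so that $\|x\|^2\le10n^6q_k(x)$. Hence $H_k$ satisfies (1.2) with $\kappa=100n^6$.

We may assume that there are exactly $m-1$ calls, and we regard the output as an $m$th call with $L=\{0\}$ and $x_0=\hat x$. At the $k$th call choose an orthonormal pair $s_k,t_k$ orthogonal to $e$, to all previous $s_j,t_j$, and to all previous answers $v_1,\dots,v_{k-1}$. If $\dim L\ge n/2$, take the pair in $L$ and orthogonal to $b$. Otherwise take it in $L^\perp$ and orthogonal to $x_0$. This is possible because we impose at most $3k\le n/2-2$ linear conditions in a space of dimension at least $n/2$. Answer the call with the matrix $H_k$, and let $v_k$ be the minimizer.

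We claim that $(t_k,v_k)=0$. This is immediate in the second case. In the first case the derivatives of $q_k$ at $v_k$ along $s_k$ and $t_k$ vanish. Thus $r_k=0$ and $r_k+n^{-2}\tau_k=0$, which proves the claim.

Since $v_k$ is also orthogonal to $s_j$ and $t_j$ for $j>k$, we obtain $H_mv_k=H_kv_k$. Hence every answer is correct for $H=H_m$. In addition, $(t_m,\hat x)=0$.

Now let $g(x)=f(10x)/10=\frac12q_m(x)-\tau_0$. If $x\ge0$ and $\tau_m=0$, then $\|x\|\le(e,x)=\sqrt n\,\eta$ and

$$\tau_0=n^{-2}\sum_{j=1}^m\sigma_j-\sum_{j=1}^m r_j\le n^{-3/2}\sqrt m\,\eta+\sqrt m\,\|r\| .$$

Therefore

$$g(x)\ge\big(\tfrac12n^{-3}\eta^2-n^{-3/2}\sqrt m\,\eta\big)+\big(\tfrac12\|r\|^2-\sqrt m\,\|r\|\big)\ge-m\ge-n/6 .$$

On the other hand, the point $x=a(t_0+\dots+t_m+\sqrt{m+1}\,e)$ is feasible for $a\ge0$, and $g(x)=(m+1)a^2/n^2-a$. Minimizing over $a$ and using $m+1\le n/5$ gives $\min_\Omega g\le-5n/4$. Thus $f(\hat x)\ge-10n/6$ and $f^*\le-50n/4$, and both conclusions follow. □

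## 3. Working sets and scalings

In the rest of the paper $n\ge2$, all calls are on working sets, and

$$\delta=n^{-1/3},\qquad K=12/\delta .$$

A square matrix $A$, not necessarily symmetric, is *monotone* if $(x,Ax)\ge0$ for all $x$.

A *scaling* is a positive diagonal matrix $D$. We associate with it the symmetric matrices

$$H_D=D^{-1}HD^{-1},\qquad C=(I-H_D)(I+H_D)^{-1},$$

and note that $\|C\|<1$. Given a working set $W$ and a pair $y=H_Dx$, define the *input* $p$ and the *output* $q$ by

$$(p_i,q_i)=(x_i,y_i)\ \text{ for } i\in W,\qquad (p_i,q_i)=(y_i,x_i)\ \text{ for } i\notin W .$$

Let $S$ be the diagonal matrix with entries $-1$ on $W$ and $+1$ elsewhere. Since $x-y=C(x+y)$,

$$q-p=SC(q+p). \tag{3.1}$$

Hence $q=Mp$, where

$$M=M(W,D)=2(I-SC)^{-1}-I \tag{3.2}$$

is the *tableau* of $W$. The *defect* $d(W,D)$ is the number of singular values of $M(W,D)$ that exceed $3/\delta$.

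**Lemma 3.1.** *Let $W$ be a working set and $D$ a scaling.*

(a) *$M$ is monotone, and a product with $M$ or $M^{\rm T}$ requires one call on $W$.*

(b) *If the diagonal entries of $D'D^{-1}$ lie in $[\frac12,2]$, then at most $d(W,D)$ singular values of $M(W,D')$ exceed $K$.*

(c) *If at most $k$ singular values of $I-CS$ are less than $\delta$, then $d(W,D)\le k$.*

**Proof.** We have $(p,Mp)=(x,H_Dx)\ge0$. The call with $b=Dp$ and with the variables in $W$ fixed at $p_i/D_{ii}$ yields $x=Dv$ and $y=D^{-1}Hv$, and hence $Mp$. Since (3.2) shows that $M^{\rm T}=SMS$, part (a) follows.

For (b), note that $M(W,D')=\Theta M(W,D)\Theta$, where $\Theta_{ii}$ is $D_{ii}/D'_{ii}$ on $W$ and $D'_{ii}/D_{ii}$ elsewhere. Thus each singular value grows by a factor of at most $4$.

Part (c) follows from (3.2), because $I-SC=(I-CS)^{\rm T}$ and $2/\delta+1\le3/\delta$. □

## 4. A projection method with low rank corrections

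Let $A\in R^{N\times N}$ be a monotone matrix which is available through *products* with $A$ and $A^{\rm T}$, and let $k$ be the number of its singular values that exceed $K$. Let $Z$ be either $R^N$ or the nonnegative orthant. Let $\Psi:Z\to R^N$ be a known continuous mapping which is strongly monotone with modulus $\gamma>0$, that is, $(\Psi(w)-\Psi(t),w-t)\ge\gamma\|w-t\|^2$. We set

$$F(w)=Aw+\Psi(w)$$

and denote by $t^*\in Z$ the solution of the variational inequality

$$(F(t^*),t-t^*)\ge0,\qquad t\in Z .$$

A variational inequality with a continuous, strongly monotone mapping on a nonempty closed convex set has a unique solution (Facchinei and Pang (2003), Theorem 2.3.3).

Our iteration is a hybrid proximal extragradient step in the sense of Solodov and Svaiter (1999). The parameter is adjusted to the length of the step as in Monteiro and Svaiter (2012), and the iterates are averaged as in Nemirovski (2004). The idea of enlarging a low rank model whenever a step fails is due to Karmarkar, O'Carroll and Sidford (2025).

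We maintain a subspace $V$, initially $\{0\}$, on which $A$ and $A^{\rm T}$ are known. Adding a vector to $V$ costs two products. Let $\Pi$ be the orthogonal projection onto $V^\perp$, and set

$$E=\Pi A\Pi,\qquad \hat A=A-E=A(I-\Pi)+(I-\Pi)A\Pi .$$

The matrix $\hat A$ is known. A *witness* is a pair of unit vectors $a,b\in V^\perp$ with $(b,Aa)>K$. Whenever we find a witness, we add $a$, $b$, $Aa$ and $A^{\rm T}b$ to $V$.

**Lemma 4.1.** *At most $k$ witnesses are found.*

**Proof.** If $(a_j,b_j)$ are the successive witnesses, then the $a_j$ are orthonormal, the $b_j$ are orthonormal, and $(b_i,Aa_j)=0$ for $i\ne j$. The matrix with entries $(b_i,Aa_j)$ is therefore a diagonal compression of $A$ whose diagonal entries exceed $K$. Its order is at most $k$. □

We also maintain an index set $U$ such that $V$ contains every coordinate vector $e_i$ with $i\notin U$. Let $Q$ be the projection onto the coordinates in $U$. Then $Q\succeq\Pi$ and $E=QEQ$.

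**Algorithm 4.2.** Let $y\in Z$ with $Qy=y$, and a radius $R\in(0,\infty]$, be given.

(a) If $(z,\hat Az)+K\|\Pi z\|^2<0$ for some $z$, use the witness $a=b=\Pi z/\|\Pi z\|$ and start again.

(b) Compute $Ey$. For $\tau\ge2K$ let $w=w(\tau)\in Z$ solve

$$(\hat Aw+Ey+\Psi(w)+\tau(Qw-y),\,t-w)\ge0,\qquad t\in Z. \tag{4.1}$$

Choose the smallest $\tau\ge2K$ such that $h=Qw-y$ satisfies $\|h\|\le R$.

(c) Compute $Eh$. If $\|Eh\|>K\|h\|$, use the witness $a=\Pi h/\|\Pi h\|$, $b=Eh/\|Eh\|$ and start again. Otherwise return $w$, $\tau$, and

$$y^+=P_Z(Qw-Eh/\tau),$$

where $P_Z$ is the projection into $Z$.

The pair in (a) is a witness because $A$ is monotone. The pair in (c) is a witness because $(b,Aa)=\|Eh\|/\|\Pi h\|$.

When (b) is reached, $\hat A+KQ$ is monotone. Hence (4.1) has a unique solution, which depends continuously on $\tau$ by strong monotonicity. Taking $t=y$ in (4.1) gives

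$$\gamma\|w-y\|^2+(\tau-K)\|h\|^2\le\|F(y)\|\,\|w-y\| .$$

Thus $h\to0$ as $\tau\to\infty$. It follows that $\tau$ is well defined, and that $\|h\|=R$ if $\tau>2K$. Problem (4.1) involves only known data. By Lemma 4.1, a total of $T$ completed steps of Algorithm 4.2 costs $O(T+k)$ products.

**Lemma 4.3.** *Let $\Phi_t(y)=\|y\|^2-2(y,t)$. Algorithm 4.2 returns $y^+\in Z$ with $Qy^+=y^+$ and $\|y^+-y\|\le\frac32\|h\|$, and*

$$\frac2\tau\,(F(w),w-t)+\frac34\|h\|^2\le\Phi_t(y)-\Phi_t(y^+),\qquad t\in Z. \tag{4.2}$$

**Proof.** Let $y'=Qw-Eh/\tau$. Then $Qy'=y'$ and $\|y'-Qw\|\le\frac12\|h\|$. The first assertions follow because $P_Z$ is nonexpansive and preserves zero components.

The vector $F(w)$ exceeds the first argument in (4.1) by $Eh-\tau h=\tau(y-y')$. Hence

$$\frac2\tau(F(w),w-t)\le2(y-y',Qw-Qt)=\|y-Qt\|^2-\|y'-Qt\|^2+\|y'-Qw\|^2-\|h\|^2 .$$

Since $Qt\in Z$, we have $\|y^+-Qt\|\le\|y'-Qt\|$, and (4.2) follows. □

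We use this inequality in two ways. The first gives linear convergence.

**Lemma 4.4.** *Let $Z=R^N$ and $\gamma\le K/2$. For any $T\ge1$ we can compute, with $O(T+k)$ products, a point $y$ such that*

$$\|y-t^*\|^2\le(1-\gamma/(2K))^T\,\|t^*\|^2 .$$

**Proof.** Take $T$ steps from $y=0$ with $Q=I$ and $R=\infty$, so that $\tau=2K$. Inequality (4.2) with $t=t^*$ gives

$$\|y-t^*\|^2-\|y^+-t^*\|^2\ge\frac\gamma K\|w-t^*\|^2+\frac34\|w-y\|^2\ge\frac{\gamma}{2K}\|y-t^*\|^2 .\qquad□$$

The second use gives a componentwise guarantee at a cost that depends on the $l_1$ norm of $t^*$ and not on $\gamma$. Components that become large are removed from $U$, and from then on are treated exactly.

**Lemma 4.5.** *Let $Z$ be the nonnegative orthant and let $1\le R<\infty$. With $O(RK+\|t^*\|_1/R+k)$ products we can compute points $w_j\in Z$ and positive weights $\pi_j$ with sum one such that*

$$\sum_j\pi_j(F(w_j),w_j)\le0,\qquad \sum_j\pi_jF(w_j)\ge-\tfrac18e. \tag{4.3}$$

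**Proof.** Start with $y=0$ and $Q=I$, and apply Algorithm 4.2 repeatedly. After each step, remove from $U$ every index with $y_i^+\ge R$, add $e_i$ to $V$, and reset $y_i^+$ to zero. Stop when $\lceil40RK\rceil$ steps with $\tau=2K$ have been taken.

At the start of each step $0\le y<Re$, and so $y^+\le\frac52Re$. For $t\ge0$, resetting component $i$ therefore increases $\Phi_t$ by at most $5Rt_i-R^2$. Each component is reset at most once. Also, $\Phi_t(0)=0$, and after the resets $\Phi_t(y)\ge-2R\sum_{i\in U}t_i$.

Let $n_1$ count the steps with $\tau>2K$, and let $n_2$ count the resets. Summing (4.2), we find that at any stage

$$\sum_j\frac2{\tau_j}(F(w_j),w_j-t)+\frac34R^2n_1+R^2n_2\le5R\|t\|_1,\qquad t\ge0. \tag{4.4}$$

For $t=t^*$ every term of the sum is nonnegative by monotonicity. Hence $n_1+n_2\le7\|t^*\|_1/R$, which proves the bound on the number of products.

At termination $\sum_j2/\tau_j\ge40R$. If $\pi_j$ is proportional to $1/\tau_j$, then (4.4) yields

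$$\sum_j\pi_j(F(w_j),w_j-t)\le\tfrac18\|t\|_1,\qquad t\ge0 .$$

Taking $t=0$ gives the first inequality in (4.3). Taking $t=\alpha e_i$ and letting $\alpha\to\infty$ gives the second. □

## 5. Choice of the working set

Fix a scaling $D$, with its matrix $C$, and set $\rho=1-\delta$ and $r=\ln(n+1)$. Let $\xi_1,\dots,\xi_n$ be independent random variables whose density $\varphi$ is proportional to $\exp(-r|t|)$ on $[-1,1]$. A direct calculation shows that

$$\varphi(\pm1)=r/(2n),\qquad \varphi\le r .$$

The new working set is obtained from the equation

$$z=2\xi+\rho C(|z|-4e). \tag{5.1}$$

This is a linear complementarity problem in absolute value form; see Mangasarian and Meyer (2006). The right side is a contraction in $z$, so there is a unique solution, and it is a Lipschitz function of $\xi$. Since $\xi$ is a piecewise linear function of $z$, the values of $\xi$ for which some $z_i$ vanishes lie in finitely many hyperplanes. Outside this null set, let $S^*=\operatorname{diag}(\operatorname{sign}z_i)$.

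The point of the next result is that an ill-conditioned sign pattern makes $z$ very sensitive to $\xi$. This cannot happen often, because $z$ is bounded.

**Lemma 5.1.** *The solution of (5.1) satisfies $\|z\|_1\le4n$ for every $\xi\in[-1,1]^n$. Let $k_1$ be the number of singular values of $I-CS^*$ that are less than $\delta$, and let $k_2$ be the number of indices with $|z_i|\le\delta$. Then*

$$\mathbb E(k_1+k_2)\le34\,rn\delta .$$

**Proof.** Equation (5.1) implies that $\|z-2\xi\|^2\le\|\,|z|-4e\|^2$. Expanding both sides gives

$$8\|z\|_1\le16n+4(z,\xi)\le16n+4\|z\|_1,$$

which is the first claim.

Almost everywhere, the Jacobian of $z$ with respect to $\xi$ is $2J$, where $J=(I-B)^{-1}$ and $B=\rho CS^*$. Integration by parts in $\xi_i$, with the other variables fixed, shows that

$$\mathbb E\,\frac{\partial z_i}{\partial\xi_i}\le8n\,\varphi(1)+r\,\mathbb E|z_i|=4r+r\,\mathbb E|z_i| .$$

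Summing over $i$ yields

$$\mathbb E\operatorname{tr}J\le4rn. \tag{5.2}$$

Since $\|B\|\le\rho$ and $1-\rho^2\ge\delta$,

$$J+J^{\rm T}-I=J^{\rm T}(I-B^{\rm T}B)J\succeq\delta J^{\rm T}J. \tag{5.3}$$

Thus the Frobenius norm of $J$ satisfies $\delta\|J\|_F^2\le2\operatorname{tr}J$. The number of singular values of $I-B$ below $2\delta$ is therefore at most $4\delta^2\|J\|_F^2\le8\delta\operatorname{tr}J$. The matrices $I-B$ and $I-CS^*$ differ by at most $\delta$ in norm, so $k_1\le8\delta\operatorname{tr}J$. Now (5.2) gives $\mathbb Ek_1\le32rn\delta$.

Inequality (5.3) also shows that $\partial z_i/\partial\xi_i=2J_{ii}\ge1$ almost everywhere. Hence, for almost every choice of the other variables, the values of $\xi_i$ with $|z_i|\le\delta$ lie in an interval of length $2\delta$. Since $\varphi\le r$, we obtain $\mathbb Ek_2\le2rn\delta$. □

Products with $C$ are not available as calls. We can nevertheless solve (5.1) with the tableau of another working set.

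**Theorem 5.2.** *Let $W$ and $D$ be given, and suppose that $k$ singular values of $M(W,D)$ exceed $K$. With $O(n^{2/3}\log n+k)$ calls on $W$ we can compute a random working set $W'$ such that*

$$\mathbb E\,d(W',D)\le34\,n^{2/3}\ln(n+1).$$

**Proof.** Let $S$ and $M$ be the sign matrix and the tableau of $W$. Sample $\xi$, and define the functions of one variable

$$\alpha_i(t)=\tfrac12\big(|t|-4-S_{ii}(t-2\xi_i)/\rho\big),\qquad \beta_i(t)=\tfrac12\big(|t|-4+S_{ii}(t-2\xi_i)/\rho\big).$$

Each $\alpha_i$ is a piecewise linear bijection whose slopes are at least $\delta/2$ in absolute value. The function $\Psi_i=-\beta_i\circ\alpha_i^{-1}$ has slopes $(1-\rho)/(1+\rho)$ and $(1+\rho)/(1-\rho)$. Thus the separable mapping $\Psi$ is strongly monotone with modulus $\gamma=\delta/2$.

Let $z$ solve (5.1), and set $p_i=\alpha_i(z_i)$ and $q_i=\beta_i(z_i)$. Then

$$q+p=|z|-4e,\qquad q-p=S(z-2\xi)/\rho=SC(q+p).$$

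By (3.1), $q=Mp$, and so $Mp+\Psi(p)=0$. Moreover, $\|p\|\le\|q+p\|\le8n$ by (3.1) and Lemma 5.1.

Apply Lemma 4.4 with $A=M$. Since $\gamma/(2K)=\delta^2/48$, we obtain $\hat p$ with $\|\hat p-p\|\le\delta^2/2$ after $O(\delta^{-2}\log n+k)$ calls. Set

$$\hat z_i=\alpha_i^{-1}(\hat p_i),\qquad W'=\{i:\hat z_i\le0\}.$$

Since $|\hat z_i-z_i|\le\delta$, the sign matrix $S'$ of $W'$ differs from $S^*$ in at most $k_2$ entries. Hence $I-CS'$ differs from $I-CS^*$ by a matrix of rank at most $k_2$, and it has at most $k_1+k_2$ singular values below $\delta$. The result follows from Lemma 5.1 and part (c) of Lemma 3.1. □

Note that the defect of the old working set affects the cost in Theorem 5.2, but not the bound on the new defect. Defects therefore do not accumulate.

## 6. Quadratic programming

Consider a problem in $\mathcal Q(n,\kappa)$. Since $0\in\Omega$, we have $(Hx^*+c,x^*)\le0$, and hence $\|x^*\|\le\kappa$. Intersecting $\Omega$ with $[-\kappa,\kappa]^n$ does not change the solution, so we assume for now that all bounds lie in $[-\kappa,\kappa]$.

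Let $N=2n$. A *primal-dual point* consists of $x\in R^n$ and $\lambda=(\lambda^-,\lambda^+)\in R^N$ with $\nabla f(x)=\lambda^--\lambda^+$. Its vector of slacks is $s=(x-l,\,u-x)$. If $s$ and $\lambda$ are nonnegative, then convexity implies that

$$f(x)-f^*\le(s,\lambda). \tag{6.1}$$

**Definition.** *A primal-dual point is $\mu$-balanced if $s>0$, if $s_j\lambda_j\ge\mu>0$ for all $j$, and if $(s,\lambda)\le4N\mu$. Its scaling $D$ is defined by letting $D_{ii}$ be the larger of the numbers $\omega_j=(\lambda_j/s_j)^{1/2}$ for the two constraints on $x_i$.*

Fix a $\mu$-balanced point, its scaling $D$, and a working set $W$. For each variable $i$, designate as *leading* one of its constraints with $\omega_j=D_{ii}$. For any primal-dual point $(x',\lambda')$ with slacks $s'$, consider the scaled slacks $\omega_js'_j/\sqrt\mu$ and the scaled multipliers $\lambda'_j/(\omega_j\sqrt\mu)$.

If $j$ is the leading constraint of a variable in $W$, let $p_j$ be the scaled slack and $q_j$ the scaled multiplier. For every other $j$, make the opposite assignment. Then $p_jq_j=s_j'\lambda_j'/\mu$. At the fixed point we have $p=q=m$, where $m_j=(s_j\lambda_j/\mu)^{1/2}$, and so

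$$m\ge e,\qquad\|m\|^2\le4N .$$

**Lemma 6.1.** *The primal-dual points are parametrized by $p\in R^N$, with $q=m+A(p-m)$ for a monotone matrix $A$. At most $d(W,D)$ singular values of $A$ exceed $K$, and a product with $A$ or $A^{\rm T}$ requires one call on $W$.*

**Proof.** Let $\tilde x=D(x'-x)/\sqrt\mu$, $\tilde y=H_D\tilde x$, $\dot p=p-m$ and $\dot q=q-m$. For a constraint $j$ on variable $i$, set $\theta_j=\pm\omega_j/D_{ii}$, with the positive sign for the lower bound. Let $j$ be the leading constraint and $j'$ the other one, so that $|\theta_j|=1\ge|\theta_{j'}|$. The definitions of slacks and multipliers become

$$\tilde y_i=\theta_j\dot p_j+\theta_{j'}\dot p_{j'},\qquad\dot q_j=\theta_j\tilde x_i,\qquad\dot q_{j'}=\theta_{j'}\tilde x_i\qquad(i\notin W),$$

$$\tilde x_i=\theta_j\dot p_j,\qquad\dot q_j=\theta_j\tilde y_i-\theta_j\theta_{j'}\dot p_{j'},\qquad\dot q_{j'}=\theta_j\theta_{j'}\dot p_j\qquad(i\in W).$$

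The first equation in each line expresses the input of the tableau as $B\dot p$, where $B$ is known and $\|B\|^2\le2$. The other equations state that $\dot q=A\dot p$, where

$$A=B^{\rm T}M(W,D)B+G$$

and $G$ is a known skew-symmetric matrix with $\|G\|\le1$. Since $6/\delta+1\le K$, the result follows from part (a) of Lemma 3.1. □

We now show that one working set suffices to halve $\mu$.

**Lemma 6.2.** *Given a $\mu$-balanced point with scaling $D$, and a working set $W$, we can compute a $(\mu/2)$-balanced point with $O(n^{2/3}+d(W,D))$ calls on $W$. The diagonal entries of the new scaling are within a factor $18n$ of those of $D$.*

**Proof.** For $t\ge0$ let $p=m/4+t$ and $q=m+A(p-m)$, and define

$$F(t)=q-\frac m4-\frac1{2p}+\gamma t,\qquad\gamma=\frac1{56N}.$$

Then $F(t)=At+\Psi(t)$, where $\Psi$ is strongly monotone on the orthant and is known once $Am$ has been computed.

We need two estimates. Monotonicity of $A$ gives $(p-m,q-m)\ge0$, that is,

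$$(m,p+q)\le(p,q)+\|m\|^2. \tag{6.2}$$

Since $t_j\le p_j$, it follows that

$$(F(t),t)\ge\Big(q-\frac m4,\;p-\frac m4\Big)-\frac N2\ge\frac34(p,q)-\frac3{16}\|m\|^2-\frac N2\ge\frac34\big((p,q)-2N\big). \tag{6.3}$$

Next, if $(p,q)\le2N$ and $q\ge-\gamma t$, then (6.2) gives $(1-\gamma)(m,t)\le(m,p+q)\le6N$. Thus

$$(p,q)\le2N\ \text{ and }\ q\ge-\gamma t\quad\text{imply}\quad\|t\|_1\le7N. \tag{6.4}$$

The solution $t^*$ of the variational inequality satisfies $F(t^*)\ge0$ and $(F(t^*),t^*)=0$. Hence $\|t^*\|_1\le7N$ by (6.3) and (6.4). Lemma 4.5 with $R=n^{1/3}$ therefore uses $O(n^{2/3}+d(W,D))$ calls.

Let $\bar t=\sum_j\pi_jw_j$, and let $\bar p,\bar q$ be the corresponding vectors. The quantity $(p,q)$ is a convex function of $t$. Thus (6.3) and the first inequality in (4.3) show that $(\bar p,\bar q)\le2N$.

The second inequality in (4.3), the convexity of the reciprocal, and $m\ge e$ show that

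$$\bar q\ge\frac1{2\bar p}+\frac e8-\gamma\bar t .$$

Now (6.4) gives $\gamma\bar t\le e/8$. Hence $\bar p$ and $\bar q$ are positive and $\bar p_j\bar q_j\ge\frac12$. The corresponding primal-dual point is $(\mu/2)$-balanced.

Finally, (6.2) shows that $\bar p_j$ and $\bar q_j$ are at most $6N$. Their ratio therefore lies between $1/(72N^2)$ and $72N^2$. Thus each $\omega_j$, and hence each $D_{ii}$, changes by a factor of at most $9N=18n$. □

A starting point costs one gradient evaluation. Let $x$ be the center of the box, let $\mu_0=\sqrt n\,\kappa^2$, and set

$$\lambda_i^{\mp}=\frac{2\mu_0}{u_i-l_i}+\max\{\pm\partial_if(x),0\}. \tag{6.5}$$

The slacks are at most $\kappa$, and $|\partial_if(x)|\le2\sqrt n\,\kappa$. Hence $\mu_0\le s_j\lambda_j\le3\mu_0$, and the point is $\mu_0$-balanced. Its scaling satisfies $D\succeq I$. For $W=\{1,\dots,n\}$ the tableau is $H_D$, which has norm at most one, and so $d(W,D)=0$.

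**Algorithm 6.3.** Start with the point (6.5), its scaling $D$, the value $\mu=\mu_0$, and $W=\{1,\dots,n\}$. Let $\ell=\lceil\log_2(18n)\rceil$. While $4N\mu>\varepsilon$:

(a) Use Lemma 6.2 to compute a $(\mu/2)$-balanced point with scaling $D'$, and halve $\mu$.

(b) For $j=1,\dots,\ell$, apply Theorem 5.2 to $W$ and the scaling $D^{1-j/\ell}(D')^{j/\ell}$, with a new sample $\xi$, and replace $W$ by the result. Then set $D=D'$.

**Theorem 6.4.** *Let $n\ge2$ and $0<\varepsilon\le1$. For every problem in $\mathcal Q(n,\kappa)$, Algorithm 6.3 returns a feasible $x$ with $f(x)\le f^*+\varepsilon$. All its calls are on working sets, of which there are $O(\log n\,\log(n\kappa/\varepsilon))$. The expected number of calls is*

$$O\big(n^{2/3}\log^2n\,\log(n\kappa/\varepsilon)\big).$$

**Proof.** The output is feasible, and (6.1) gives the required accuracy for every outcome of the random choices. The number of iterations is not random, and is $O(\log(n\kappa/\varepsilon))$. Each iteration consists of $\ell+1=O(\log n)$ applications of Lemma 6.2 or Theorem 5.2, and each application uses one working set.

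Consider one application, and let $d$ be the defect of the current working set with respect to the scaling for which it was generated. In step (a) that scaling is the one in use. In step (b) the scaling in use is within a factor $(18n)^{1/\ell}\le2$ of it, so part (b) of Lemma 3.1 applies. In either case the cost is $O(n^{2/3}\log n+d)$.

The initial defect is zero. For every later working set, Theorem 5.2 gives $\mathbb E\,d=O(n^{2/3}\log n)$, conditional on all earlier samples. Summing over the applications completes the proof. □

To obtain the exact solution we add one step of the kind proposed by Calamai and Moré (1987). We return to the original bounds, and let $P$ be the projection into the original set $\Omega$. After each iteration of Algorithm 6.3, compute $x^+=P(x-\nabla f(x))$, and minimize $f$ with the bounds active at $x^+$ held fixed. Stop if the minimizer satisfies the optimality conditions. This test replaces the test on $\mu$ and costs one call.

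**Theorem 6.5.** *Consider a problem in $\mathcal Q(n,\kappa)$ with $n\ge2$. Let $\sigma\in(0,1]$ be a lower bound for the nonzero numbers among $x_i^*-l_i$, $u_i-x_i^*$ and $|\partial_if(x^*)|$. The modified algorithm, which need not know $\sigma$, terminates at $x^*$ after an expected number*

$$O\big(n^{2/3}\log^2n\,\log(n\kappa/\sigma)\big)$$

*of calls.*

**Proof.** Since $\|x-x^*\|^2\le2\kappa(f(x)-f^*)\le8\kappa N\mu$, we have $\|x-x^*\|<\sigma$ after $O(\log(n\kappa/\sigma))$ iterations. Because $\|I-H\|\le1$, the vector $x-\nabla f(x)$ is then at a distance less than $\sigma$ from $x^*-\nabla f(x^*)$.

It follows that every bound with a nonzero multiplier at $x^*$ is active at $x^+$, and that every bound active at $x^+$ is active at $x^*$. Hence the subspace minimizer is $x^*$. The calls are counted as in Theorem 6.4. □

## 7. Concluding remarks

For bound constrained quadratic programs with polynomially bounded condition number and inverse accuracy, the deterministic complexity in the model (1.3) is of order $n$, while the randomized complexity is $O(n^{2/3}\log^3n)$. The only random element of our algorithm is the choice of working sets in Section 5, and Theorem 2.1 shows that no deterministic rule can replace it.

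These are bounds on calls and not on running time. Algorithm 4.2 solves auxiliary problems that consist of a separable mapping and a matrix of expected rank $O(n^{2/3}\log n)$. We have not analyzed their arithmetic cost or the effect of rounding errors. The lower bound does not apply to methods that read the entries of $H$ or add regularizing terms to the reduced Hessian.

The exponent $2/3$ comes from balancing about $n\delta$ exceptional directions against about $\delta^{-2}$ projection steps. We do not know whether it can be lowered to the exponent $1/2$ of interior point methods, or whether Theorem 6.4 extends to general polyhedra.
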